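# A short proof that smooth local search achieves 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige, Mirrokni and Vondrák proved that their smooth local search algorithm is a randomized $(\frac25-o(1))$-approximation for the unconstrained maximization of a nonnegative submodular function given by a value oracle. We give a short, self-contained proof of this theorem, for the same algorithm and with the same error term. After a choice of orientation, the guarantee follows from three inequalities, which involve only four fixed sets.

We also write their hard instance as a single formula. This shortens the proof that, for fixed $\epsilon>0$, a $(\frac12+\epsilon)$-approximation needs exponentially many value queries, even for symmetric functions.

## 1 Introduction

We study the problem of finding a set of large value under a nonnegative submodular function $f$ on a ground set $X$ with $n\ge1$ elements. All subsets are feasible, and $OPT=\max_{S\subseteq X}f(S)$.

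**Definition 1.1.** *We call $f:2^X\to\mathbb R$ submodular when $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ holds for every pair $S,T\subseteq X$.*

Equivalently, the marginal value $f(S\cup\{x\})-f(S)$ does not increase as $S\subseteq X\setminus\{x\}$ grows. Algorithms see $f$ only through a *value oracle*, which reports $f(S)$ on request.

**Background.** The first constant factors for this problem are due to Feige, Mirrokni and Vondrák [5]. Their main algorithmic theorem [5, Theorem 3.6] concerns *smooth local search*. This algorithm looks for a set $A$ that is locally optimal for the expected value of a noisy copy of $A$. The theorem says that the better of the noisy copy and $X\setminus A$ has expected value at least $(\frac25-o(1))OPT$. Oveis Gharan and Vondrák [9] extended the analysis to varying noise and obtained $0.41$. These two analyses are the closest to ours.

Other algorithms achieve $0.42$ [6], $\frac25-\epsilon$ deterministically [3], and $\sqrt2-1$ non-adaptively ([7], which also credits independent work of Hajiaghayi). The optimal factor $\frac12$ is achieved by the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [2], derandomized in [1].

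**Our results.** We prove the smooth local search theorem in full, including the running time and the sampling errors, with the factor $\frac25-\frac2n$ (Theorem 3.2). Figure 1 compares our proof with the original.

| | Proof in [5] | This proof |
|---|---|---|
| Sampling lemmas | for one, two and three sets | for one set |
| Perturbations of the solution analyzed | 2 | 1 |
| Fixed sets whose values are tracked | 8 | 4 |
| Further uses of submodularity to combine these values | 4 | 0 |

Figure 1. The two analyses of smooth local search.

Double greedy remains the better algorithm. Its proof is also short, but gives no guarantee for smooth local search. In comparison, our analysis needs no evolving hybrid of the solution and the optimum, no cases on the signs of marginal values, and no quadratic inequality. It does need a routine paragraph on sampling, which double greedy avoids. So for the weaker statement that *some* algorithm achieves $\frac25-o(1)$, we do not claim a shorter proof than [2].

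**The argument.** Let $B=X\setminus A$ and let $C$ be optimal. We make two observations. First, if the noisy copy of $A$ and the set $B$ are mixed in the ratio $3:1$, every element appears with probability exactly $\frac12$. Second, the only unwanted term in the resulting bound is a multiple of $f(B\cap C)-f(B\cup C)$. Complementing all sets reverses its sign, so we may assume that it is nonnegative and discard it.

The algorithm, the statement of the sampling lemma, and inequality (1) below come from [5]. Estimating separately inside and outside $C$ is a device used by Vondrák [10], and adding a multiple of $f(B)$ to such estimates appears in [5, 9]. Our contribution is to replace the case-by-case expansion in [5] by the two observations above.

**Hardness results.** Section 4 gives a compact proof of the query lower bound [5, Theorem 4.5]. The construction and the indistinguishability argument are those of [5]. We only put the function in a form whose submodularity is evident.

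Apart from the equivalent forms of Definition 1.1, the one fact we quote is Hoeffding's inequality [8]: the average of $N$ independent random variables, each confined to an interval of length $L$, deviates from its expectation by more than $t$ with probability at most $2e^{-2Nt^2/L^2}$.

## 2 Random sets

We need one standard property of random sets (see [5, Lemma 2.2] and [7, Lemma 2.2]). The proof uses the telescoping sum behind Edmonds' greedy algorithm [4].

**Lemma 2.1.** *Let $g:2^Y\to\mathbb R$ be submodular. If a random set $S\subseteq Y$ contains each element with probability $p$, not necessarily independently, then*
$$\mathbf E[g(S)]\ge p\,g(Y)+(1-p)\,g(\emptyset).$$

*Proof.* Identify $Y$ with $\{1,\dots,m\}$ and write $[i]=\{1,\dots,i\}$. Insert the elements of $S$ in increasing order. Since marginal values decrease,
$$g(S)-g(\emptyset)\ge\sum_{i\in S}\big(g([i])-g([i-1])\big).$$
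The expectation of the right-hand side telescopes to $p\,(g(Y)-g(\emptyset))$. □

## 3 Smooth local search

### 3.1 The algorithm

**Definition 3.1.** *For $A\subseteq X$, the random set $\mathcal R(A)$ contains each element of $A$ with probability $\frac23$ and each other element with probability $\frac13$, all independently. Put*
$$\omega_A(x)=\mathbf E\big[f(\mathcal R(A)\cup\{x\})-f(\mathcal R(A)\setminus\{x\})\big].$$
*For $\eta\ge0$, we call $A$ $\eta$-stable if $\omega_A\ge-\eta$ on $A$ and $\omega_A\le\eta$ outside $A$.*

The algorithm uses any estimate $M$ with $OPT/n\le M\le OPT$. For large $n$ this covers the constant-factor estimate suggested in [5]. The best value of a set with at most one element also qualifies, because a nonnegative submodular function is subadditive. We assume $M>0$, since otherwise $f\equiv0$.

**Algorithm SLS** [5].

1. Set $A=\emptyset$ and $\tau=M/n^2$.
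2. Obtain by sampling estimates $\tilde\omega(x)$ of all the values $\omega_A(x)$, accurate to $\pm\tau$ with high probability.
3. If some $x\notin A$ has $\tilde\omega(x)>2\tau$, insert one such $x$. Failing that, if some $x\in A$ has $\tilde\omega(x)<-2\tau$, delete one such $x$. If $A$ changed, repeat from Step 2.
4. The first output is a sample of $\mathcal R(A)$. The second output is $X\setminus A$.

In the notation of [5], the two outputs correspond to $(\delta,\delta')=(\frac13,\frac13)$ and $(\frac13,-1)$. To bound the running time even when the estimates fail, we pass to Step 4 after at most $3n^3$ rounds of Steps 2–3.

**Theorem 3.2.** *For every nonnegative submodular $f$ given by a value oracle, SLS takes polynomial time, and the better of its two outputs has expected value at least $(\frac25-\frac2n)OPT$. The two outputs may be taken from the same run or from separate runs.*

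### 3.2 The analysis

The theorem rests on the following property of stable sets.

**Lemma 3.3.** *Let $f$ be nonnegative and submodular, let $A$ be $\eta$-stable, and write $B=X\setminus A$ and $R=\mathcal R(A)$. Then for every $C\subseteq X$,*
$$9\,\mathbf E[f(R)]+f(B)\ge4f(C)-6n\eta.$$

*Proof.* We may assume that
$$f(B\cap C)\ge f(B\cup C).\tag{$*$}$$
Otherwise, replace $f$ by the submodular function $S\mapsto f(X\setminus S)$, and replace $A,B,C,R$ by their complements. This negates $\omega_A$, so stability is preserved. It keeps the values $f(R),f(B),f(C)$, and it exchanges the two sides of $(*)$.

For $x\in B$, stability gives $\mathbf E[f(R\cup\{x\})-f(R)]=\frac23\omega_A(x)\le\frac23\eta$. By submodularity, adding all of $B\cap C$ gains at most the sum of the individual gains, so
$$\mathbf E[f(R)]+\tfrac23n\eta\ \ge\ \mathbf E[f(R\cup(B\cap C))].\tag1$$

Condition on $Q=R\setminus C$. The only part of $R\cup(B\cap C)$ that is still random lies in $A\cap C$, where each element appears with probability $\frac23$. Lemma 2.1 with $Y=A\cap C$ and $g(S)=f(S\cup(B\cap C)\cup Q)$ gives, after averaging over $Q$,
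$$3\,\mathbf E[f(R\cup(B\cap C))]\ \ge\ 2\,\mathbf E[f(C\cup Q)]+\mathbf E[f((B\cap C)\cup Q)].\tag2$$

Now choose the set $Q$ with probability $\frac34$ and the set $B\setminus C$ with probability $\frac14$. Every element of $X\setminus C$ then appears with probability $\frac34\cdot\frac23=\frac34\cdot\frac13+\frac14=\frac12$. For any $T\subseteq C$, apply Lemma 2.1 with $Y=X\setminus C$ and $g(S)=f(T\cup S)$. As $g(Y)\ge0$, we get
$$3\,\mathbf E[f(T\cup Q)]\ \ge\ 2f(T)-f(T\cup(B\setminus C)).\tag3$$

Chain (1) and (2), and use (3) for $T=C$ and $T=B\cap C$:
$$9\,\mathbf E[f(R)]+6n\eta\ \ge\ 2\big(2f(C)-f(B\cup C)\big)+\big(2f(B\cap C)-f(B)\big).$$
By $(*)$, the right-hand side is at least $4f(C)-f(B)$. □

It remains to check that the search finds a stable set.

*Proof of Theorem 3.2.* Every marginal value lies in $[-n^3\tau,n^3\tau]$, because $OPT\le nM=n^3\tau$. Use $\lceil2n^6\ln(12n^5)\rceil$ fresh samples for each of the at most $3n^4$ estimates. This takes polynomial time. By Hoeffding's inequality and the union bound, all estimates are accurate to $\pm\tau$ with probability at least $1-\frac1{2n}$.

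Suppose they are. Inserting or deleting $x$ changes its probability by $\pm\frac13$, and hence changes $\mathbf E[f(\mathcal R(A))]$ by $\pm\frac13\omega_A(x)$. Each move therefore gains more than $\tau/3$. The expectation stays in $[0,n^3\tau]$, so there are fewer than $3n^3$ moves. Thus the search ends with no move available, at a $3\tau$-stable set. For this set $A$ and an optimal $C$, Lemma 3.3 gives
$$\tfrac9{10}\mathbf E[f(\mathcal R(A))]+\tfrac1{10}f(X\setminus A)\ \ge\ \big(\tfrac25-\tfrac9{5n}\big)OPT.$$

The better output is worth at least the $9:1$ average of the two. By linearity, the expectation of this average is the same for one run as for separate runs. Since $f\ge0$, inaccurate estimates cost at most $\frac1{2n}\cdot\frac25OPT$ in the bound, which leaves $(\frac25-\frac2n)OPT$. □

**Tightness.** Lemma 3.3 can hold with equality. Take the directed cut function on $\{a,b,c,d\}$ with arcs $a\to d$, $c\to b$, $b\to c$ of weights $3,2,1$. For $A=\{a,b\}$, the values of $\omega_A$ at $a,b,c,d$ are $2,0,0,-2$, so $A$ is $0$-stable. Here $\mathbf E[f(R)]=f(B)=2$, while $OPT=f(\{a,c\})=5$.

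## 4 Value query lower bound

We close with the lower bound of [5]. This section is independent of the previous two.

**Theorem 4.1.** *Fix $\epsilon\in(0,\frac12]$ and let $n$ be sufficiently large. For every adaptive randomized algorithm making at most $e^{\epsilon^2n/4}$ value queries, there is a nonnegative symmetric submodular function on $n$ elements on which its expected value is less than $(\frac12+\epsilon)OPT$. (Symmetric means $f(S)=f(X\setminus S)$ for all $S$.)*

*Proof.* For $\sigma\in\{-1,1\}^X$, let $d(S)=\frac12\big(\sum_{x\in S}\sigma_x-\sum_{x\notin S}\sigma_x\big)$, and define
$$f_\sigma(S)=g(S)+h(d(S)),\quad\text{where}\quad g(S)=|S|(n-|S|),\quad h(z)=\max\{|z|-\tfrac{\epsilon n}2,0\}^2.$$
This function is symmetric and takes values in $[0,n^2/2]$. Adding an element to $S$ lowers the marginal value of any other new element under $g$ by exactly $2$. Under $h\circ d$ it raises that marginal value by at most $2$, because each element shifts $d$ by $\pm1$ and $h'$ is $2$-Lipschitz. Hence $f_\sigma$ is submodular.

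Choose $\sigma$ uniformly at random. For a fixed set $S$, Hoeffding's inequality gives
$$\Pr[f_\sigma(S)\ne g(S)]=\Pr[|d(S)|>\epsilon n/2]\le2e^{-\epsilon^2n/2}.$$
Fix the algorithm's random bits and run it on $g$. By the union bound, with probability $1-o(1)$ the functions $f_\sigma$ and $g$ agree on all its queries and on its output. In that event the run on $f_\sigma$ is identical, and its output has value at most $n^2/4$. Averaged over $\sigma$ and the random bits, the algorithm's value is therefore at most $(1+o(1))n^2/4$.

The set $C=\{x:\sigma_x=1\}$ has $d(C)=n/2$ and $\mathbf E[g(C)]=n(n-1)/4$. So the average optimum is at least $(1+(1-\epsilon)^2-o(1))n^2/4$. Since
$$(\tfrac12+\epsilon)\big(1+(1-\epsilon)^2\big)=1+\epsilon\big(1-\tfrac32\epsilon+\epsilon^2\big)>1,$$
the algorithm misses the factor $\frac12+\epsilon$ for some $\sigma$. □

## References

[1] N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems, *ACM Transactions on Algorithms* 14:3 (2018). arXiv:1508.02157.

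[2] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization, *Proc. of 53rd FOCS* (2012), 649–658.

[3] S. Dobzinski and A. Mor. A deterministic algorithm for maximizing submodular functions, arXiv:1507.07237 (2015).

[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications* (1970), 69–87.

[5] U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions, *Proc. of 48th FOCS* (2007); *SIAM J. Comput.* 40:4 (2011), 1133–1153. Statement numbers refer to the conference version.

[6] M. Feldman, J. Naor and R. Schwartz. Nonmonotone submodular maximization via a structural continuous greedy algorithm, *Proc. of 38th ICALP* (2011), 342–353.

[7] A. Graur, A. Gupta, M. R. Pittu and O. Svensson. Non-adaptive submodular function maximization, arXiv:2612.43047 (2026).

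[8] W. Hoeffding. Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58 (1963), 13–30.

[9] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing, *Proc. of 22nd SODA* (2011), 1098–1116.

[10] J. Vondrák. Symmetry and approximability of submodular maximization problems, *SIAM J. Comput.* 42:1 (2013), 265–304.
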